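\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Residual Certificates for Probabilistic Reachable Sets\\
via It\^o's Formula on Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Gim, Yang, and Kim that
one-sided Hamilton--Jacobi--Isaacs residual bounds for bounded smooth
candidates, with ordered terminal data, enclose the probabilistic
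reachable sets of a stochastic differential game. The setting is theirs:
compact action sets, continuous coefficients that are Lipschitz in the
state, the Isaacs condition, and strategies that are nonanticipative at
stopping times. We cover space--time by countably many balls on each of
which one constant action suffices, and a player keeps that action until
the state leaves the ball. It\^o's formula then gives both bounds. The
argument uses no dynamic programming, viscosity solutions, comparison
principle, or discretization estimate. It treats the whole-space
certificate and its bounded-domain version with lateral conditions
together, and it does not need ellipticity.
\end{abstract}

\section{Introduction}
In a probabilistic reachability game, a disturbance tries to place a
diffusion in a target set at a fixed final time, and a controller tries
to prevent this. The reachable set at a given confidence level consists
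of the states from which some disturbance strategy succeeds with at least
that probability, whatever the controller does. Gim, Yang, and Kim
\cite[Theorem~3.1]{GYK} proved that this set can be enclosed from both
sides using two bounded smooth functions. These need only satisfy
terminal inequalities and one-sided bounds on their
Hamilton--Jacobi--Isaacs (HJI) residuals.

The proof in \cite{GYK} is a short reduction to two substantial results,
collected in \cite[Theorem~A.4]{GYK}. The first states that the game value
for a continuous payoff is a continuous viscosity solution, and it rests
on the dynamic programming principle for stochastic games \cite{FS,BL}.
The second is viscosity comparison \cite{CIL}, applied once on the whole
space and once on a cylinder. Smoothness of the candidates could be used
to shorten the comparison step, but dynamic programming would still be
needed to connect the equation with the game.

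The closest earlier alternative is the verification method of
\'Swi\k{e}ch \cite{Swiech} and Krylov \cite[Section~3]{Krylov}, which
builds strategies from smooth sub- and supersolutions. The state is
sampled on a time grid, and the sampling error must be shown to vanish
uniformly over the opponent's controls; see also \cite{FHH,SirbuAsym} for
strategies on grids. In \cite[Theorem~3.1]{Krylov} this is done for
bounded coefficients and candidates with bounded derivatives and uniformly
continuous Hessians. The candidates of \cite{GYK} may have derivatives
that blow up at infinity and at the final time, so this route would also
need uniform estimates for localization in space and time. Verification
with exact feedbacks, as in \cite{CR}, concerns a different value, in
which both players use feedbacks, and it needs strong solvability of the
closed-loop equation.

We prove the certificate from one lemma, in which a player changes action
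only on leaving a ball. The required differential inequality then holds
at every instant, so there is no sampling error. Each step takes place in
a compact set, so there is no separate localization. The balls are
numbered, and the player always selects the first one containing the
current point. This rule makes the choice measurable and also prevents
the switching times from accumulating inside the domain. The lemma gives
the upper bound, and exchanging the players gives the lower bound. The
only inputs are basic It\^o calculus and strong solvability of Lipschitz
equations.

The ingredients have precedents. The correction of the candidates by a
multiple of the remaining time is taken from \cite{GYK}. Building a
control in stages against a nonanticipative strategy, and selecting by
least index, are standard devices of the verification method
\cite{Swiech,Krylov}. Holding an action until exit from a small ball is
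the local step of the stochastic Perron method of Bayraktar and S\^irbu
\cite{BS} and S\^irbu \cite{Sirbu}, where it yields viscosity inequalities
to which a comparison theorem is then applied. Switching along an ordered
cover goes back to patchy and hybrid feedbacks in deterministic control
\cite{AB,GPT}, and the passage from balls to the boundary resembles
Muller's walk on spheres \cite{Muller}. Our contribution is to combine
these ideas into a complete proof of the certificate.

\section{Reachability game and HJI operator}\label{sec:game}
We work with the game of \cite{GYK}, leaving out its uniform ellipticity
hypothesis.

\subsection{Dynamics, strategies, and reachable sets}
Fix \(T>0\) and an \(m\)-dimensional Brownian motion \(W\). Given an
initial time \(t\), let \((\mathcal F_s)_{s\ge t}\) be the augmented
filtration of the increments \(W_s-W_t\). The state equation is
\begin{equation}\label{eq:sde}
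 dX_s=f(s,X_s,a_s,b_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad X_t=x\in\R^d .
\end{equation}

\begin{assumption}\label{ass:dynamics}
The actions range over nonempty compact metric spaces \(A\) and \(B\).
The maps \(f:[0,T]\times\R^d\times A\times B\to\R^d\) and
\(\sigma:[0,T]\times\R^d\to\R^{d\times m}\) are continuous, and they are
Lipschitz in \(x\) with a constant independent of the other arguments.
In particular, they grow at most linearly.
\end{assumption}

Denote by \(\mathcal A_t\) and \(\mathcal B_t\) the sets of progressively
measurable processes on \([t,T]\) with values in \(A\) and \(B\). For each
\((a,b)\in\mathcal A_t\times\mathcal B_t\), equation \eqref{eq:sde} has a
unique continuous adapted solution \(X^{a,b}\) on \([t,T]\), and
\(\E\sup_s|X^{a,b}_s|^2<\infty\) \cite[Section~2.5]{KrylovBook}. We
suppress \((t,x)\) from the notation and write
\(Z^{a,b}_s=(s,X^{a,b}_s)\) for the space--time trajectory.

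Two controls \emph{agree on} \([t,\tau]\) if they are equal there
\(ds\otimes d\Prob\)-almost everywhere. As in \cite[Section~2.1]{GYK}, a
map between control sets is \emph{nonanticipative} if, for every stopping
time \(\tau\) with values in \([t,T]\), it sends controls that agree on
\([t,\tau]\) to controls that agree on \([t,\tau]\). Let \(\Gamma_t\) be
the set of nonanticipative maps \(\gamma:\mathcal A_t\to\mathcal B_t\).
The value of a bounded Borel payoff \(\psi\) is
\[
 V^\psi(t,x)=\sup_{\gamma\in\Gamma_t}\inf_{a\in\mathcal A_t}
 \E\,\psi\bigl(X_T^{a,\gamma[a]}\bigr).
\]
For a nonempty closed target \(\mathcal G\subsetneq\R^d\) and
\(\delta\in(0,1]\), put \(v=V^{\1_{\mathcal G}}\) and
\[
 R_\delta(t)=\bigl\{x:\ \exists\gamma\in\Gamma_t\ \forall a\in\mathcal A_t,\
 \Prob\bigl(X_T^{a,\gamma[a]}\in\mathcal G\bigr)\ge1-\delta\bigr\}.
\]

We use pathwise uniqueness in the following standard form.

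\begin{lemma}\label{lem:causal}
Under Assumption~\ref{ass:dynamics}, if \((a,b)\) and
\((\tilde a,\tilde b)\) agree on \([t,\tau]\) for a stopping time
\(\tau\), then almost surely \(X^{a,b}=X^{\tilde a,\tilde b}\) on
\([t,\tau]\).
\end{lemma}

\begin{proof}
The function
\(\phi(s)=\E|X^{a,b}_{s\wedge\tau}-X^{\tilde a,\tilde b}_{s\wedge\tau}|^2\)
is bounded. The Lipschitz condition, the Cauchy--Schwarz inequality, and
It\^o's isometry give \(\phi(s)\le C\int_t^s\phi(r)\,dr\). Hence
\(\phi=0\) by Gronwall's inequality, and the claim follows because the
paths are continuous.
\end{proof}

\subsection{Generators and the HJI operator}
For actions \(\alpha\in A\) and \(\beta\in B\), set
\[
 L^{\alpha,\beta}u=\partial_tu+f(t,x,\alpha,\beta)\cdot\nabla_xu
 +\tfrac12\Tr\bigl(\sigma\sigma^\top D^2_{xx}u\bigr),
 \qquad
 \mathcal H[u]=\max_{\beta\in B}\min_{\alpha\in A}L^{\alpha,\beta}u .
\]

\begin{assumption}\label{ass:isaacs}
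The Isaacs identity
\(\max_\beta\min_\alpha f(t,x,\alpha,\beta)\cdot p
=\min_\alpha\max_\beta f(t,x,\alpha,\beta)\cdot p\)
holds for all \((t,x,p)\).
\end{assumption}

Under this assumption we also have
\(\mathcal H[u]=\min_\alpha\max_\beta L^{\alpha,\beta}u\).

\section{Reachable-set certificates}\label{sec:certificate}
Both sides of the certificate come from one construction, which turns a
strict differential inequality into a way of playing.

Throughout, \(\Omega\subset\R^d\) is a nonempty open set, possibly all of
\(\R^d\), and \(Q=[0,T)\times\Omega\). For a trajectory \(Z\) starting in
\(Q\), let
\[
 \theta=\inf\{s\ge t:Z_s\notin Q\}\le T.
\]

\subsection{Switching between balls}
A control \(b\in\mathcal B_t\) is identified below with the constant
strategy \(\gamma[a]\equiv b\).

\begin{lemma}\label{lem:switch}
Let Assumption~\ref{ass:dynamics} hold and let \((t,x)\in Q\). Suppose
that \(w\in C(\bar Q)\cap C^{1,2}(Q)\) is bounded and
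\[
 \min_{\alpha\in A}\max_{\beta\in B}L^{\alpha,\beta}w<0\qquad\text{on }Q.
\]
Then each \(\gamma\in\Gamma_t\) can be assigned a reply
\(a\in\mathcal A_t\) so that:
\begin{enumerate}
\item[(i)] the trajectory \(Z=Z^{a,\gamma[a]}\) satisfies
\(\E\,w(Z_\theta)\le w(t,x)\);
\item[(ii)] the replies to constant strategies form a nonanticipative map
\(\mathcal B_t\to\mathcal A_t\).
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the cover.}
Balls are taken in the strip \([0,T]\times\R^d\), in which \(Q\) is open.
At each point of \(Q\), some \(\alpha\) satisfies
\(\max_\beta L^{\alpha,\beta}w<0\). This maximum is continuous because
\(B\) is compact, so it stays negative on a closed ball about the point
contained in \(Q\). Halve the radii and extract a countable subcover. This
gives open balls \(D_i=\{|z-z_i|<r_i\}\), \(i\ge1\), covering \(Q\), and
actions \(\alpha_i\in A\), such that
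\begin{equation}\label{eq:cover}
 K_i:=\{|z-z_i|\le2r_i\}\subset Q,
 \qquad
 L^{\alpha_i,\beta}w<0\ \text{ on }K_i\ \text{ for all }\beta\in B .
\end{equation}

\emph{Step 2: the reply.}
The rule is to find the first \(D_i\) containing the current point, play
\(\alpha_i\) until the boundary of \(K_i\) is reached, and repeat.
Formally, start with \(\tau_0=t\) and \(a^0\equiv\alpha_1\), and write
\(Z^n=Z^{a^n,\gamma[a^n]}\). Given \(a^n\) and a stopping time \(\tau_n\)
with \(Z^n_{\tau_n}\in Q\), set
\[
\begin{gathered}
 i_n=\min\{i:Z^n_{\tau_n}\in D_i\},
 \qquad
 a^{n+1}_s=\begin{cases}a^n_s,&s<\tau_n,\\ \alpha_{i_n},&s\ge\tau_n,\end{cases}\\
 \tau_{n+1}=\inf\{s\ge\tau_n:|Z^{n+1}_s-z_{i_n}|\ge2r_{i_n}\}.
\end{gathered}
\]
The index \(i_n\) is \(\mathcal F_{\tau_n}\)-measurable, so
\(a^{n+1}\in\mathcal A_t\) and \(\tau_{n+1}\) is a stopping time. Since
\(\gamma\) is nonanticipative, Lemma~\ref{lem:causal} gives
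\(Z^{n+1}_{\tau_n}=Z^n_{\tau_n}\in D_{i_n}\). On the other hand,
\(Z^{n+1}_T\notin Q\). Hence \(\tau_n<\tau_{n+1}<T\) and
\(Z^{n+1}_{\tau_{n+1}}\in K_{i_n}\subset Q\), and the recursion continues.

Let \(\tau_\infty=\lim_n\tau_n\le T\). Define \(a=\alpha_{i_n}\) on
\([\tau_n,\tau_{n+1})\) and \(a=\alpha_1\) on \([\tau_\infty,T]\). This
process is adapted and right-continuous, so it belongs to
\(\mathcal A_t\). It agrees with \(a^n\) on \([t,\tau_n]\), and therefore
\(Z=Z^{a,\gamma[a]}\) coincides with \(Z^n\) there, again by
nonanticipativity and Lemma~\ref{lem:causal}. Almost surely, for all
\(n\),
\begin{equation}\label{eq:step}
 i_n=\min\{i:Z_{\tau_n}\in D_i\},\qquad
 Z_s\in K_{i_n}\ \text{ for }s\in[\tau_n,\tau_{n+1}],\qquad
 |Z_{\tau_{n+1}}-Z_{\tau_n}|\ge r_{i_n}.
\end{equation}

\emph{Step 3: \(\tau_\infty=\theta\).}
By \eqref{eq:step}, \(Z\) stays in \(Q\) before \(\tau_\infty\). It is
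continuous on \([t,T]\), so \(Z_{\tau_n}\to Z_{\tau_\infty}\). If this
limit were in \(Q\), it would lie in some \(D_j\). For all large \(n\) we
would then have \(i_n\le j\), and so
\(|Z_{\tau_{n+1}}-Z_{\tau_n}|\ge\min_{i\le j}r_i>0\). This contradicts
convergence.

\emph{Step 4: proof of (i).}
On the event \(\{i_n=i\}\in\mathcal F_{\tau_n}\), It\^o's formula reads
\[
 w(Z_{\tau_{n+1}})-w(Z_{\tau_n})
 =\int_{\tau_n}^{\tau_{n+1}}L^{\alpha_i,\gamma[a]_s}w(Z_s)\,ds
 +\int_{\tau_n}^{\tau_{n+1}}(\nabla_xw^\top\sigma)(Z_s)\,dW_s .
\]
The first integral is nonpositive by \eqref{eq:cover}. The second has
mean zero on this event, because its integrand is bounded on the compact
set \(K_i\). As \(w\) is bounded, we may sum over \(i\) to obtain
\(\E\,w(Z_{\tau_{n+1}})\le\E\,w(Z_{\tau_n})\). Thus
\(\E\,w(Z_{\tau_n})\le w(t,x)\) for all \(n\), and (i) follows from
Step~3 and bounded convergence.

\emph{Step 5: proof of (ii).}
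Let \(b\) and \(\tilde b\) agree on \([t,\tau]\), and mark the objects
built from \(\tilde b\) with a tilde. We claim that, almost surely,
\[
 a^n=\tilde a^n\ \text{ on }[t,\tau),\qquad
 \tau_n\wedge\tau=\tilde\tau_n\wedge\tau .
\]
This is clear for \(n=0\). If it holds for \(n\), then
\(Z^n=\tilde Z^n\) on \([t,\tau]\) by Lemma~\ref{lem:causal}. On
\(\{\tau_n<\tau\}\) we get \((\tau_n,i_n)=(\tilde\tau_n,\tilde\imath_n)\),
while on the complement neither control is altered before \(\tau\). Hence
\(a^{n+1}=\tilde a^{n+1}\) on \([t,\tau)\). Then
\(Z^{n+1}=\tilde Z^{n+1}\) on \([t,\tau]\), which gives
\(\tau_{n+1}\wedge\tau=\tilde\tau_{n+1}\wedge\tau\) and proves the claim.
Letting \(n\to\infty\) yields
\(\tau_\infty\wedge\tau=\tilde\tau_\infty\wedge\tau\) and \(a=\tilde a\)
on \([t,\tau)\).
\end{proof}

\subsection{Certificate on an open set}
Assumption~\ref{ass:dynamics} is symmetric in the two players, so either
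of them can use Lemma~\ref{lem:switch}.

\begin{theorem}\label{thm:certificate}
Let Assumptions~\ref{ass:dynamics} and~\ref{ass:isaacs} hold, and let
\(g^-\le\1_{\mathcal G}\le g^+\) be bounded Borel functions on \(\R^d\).
Let \(\underline u,\overline u\in C(\bar Q)\cap C^{1,2}(Q)\) be bounded,
and suppose that, for constants \(\eta_-,\eta_+\ge0\),
\begin{align}
 \mathcal H[\underline u]&\ge-\eta_-,&
 \mathcal H[\overline u]&\le\eta_+
 &&\text{on }Q,\label{eq:residual}\\
 \underline u(T,\cdot)&\le g^-,&
 \overline u(T,\cdot)&\ge g^+
 &&\text{on }\Omega,\label{eq:terminal}\\
 \underline u&\le\inf_{\R^d}g^-,&
 \overline u&\ge\sup_{\R^d}g^+
 &&\text{on }[0,T)\times\partial\Omega.\label{eq:lateral}
\end{align}
Then, for all \((t,x)\in[0,T]\times\Omega\),
\begin{equation}\label{eq:bounds}
 \underline u(t,x)-\eta_-(T-t)\le V^{g^-}(t,x)\le v(t,x)
 \le V^{g^+}(t,x)\le\overline u(t,x)+\eta_+(T-t).
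\end{equation}
Moreover, for all \(t\in[0,T]\), \(\delta\in(0,1]\), and \(\xi>0\),
\begin{equation}\label{eq:sets}
\begin{gathered}
 \{x\in\Omega:\underline u(t,x)-\eta_-(T-t)\ge1-\delta+\xi\}
 \subset R_\delta(t)\cap\Omega\\
 \subset\{x\in\Omega:\overline u(t,x)+\eta_+(T-t)\ge1-\delta\}.
\end{gathered}
\end{equation}
One may take \(\xi=0\) at points where the supremum defining \(v(t,x)\)
is attained.
\end{theorem}

\begin{proof}
The two middle inequalities in \eqref{eq:bounds} hold because \(V^\psi\)
is monotone in \(\psi\). For \(t=T\), the outer ones are
\eqref{eq:terminal}. Now fix \((t,x)\in Q\) and \(\kappa>0\). Along every
trajectory from \((t,x)\),
\begin{equation}\label{eq:exit}
 \underline u(Z_\theta)\le g^-(X_T),\qquad
 g^+(X_T)\le\overline u(Z_\theta).
\end{equation}
Indeed, if \(X_\theta\in\Omega\), then \(\theta=T\) and
\eqref{eq:terminal} applies. Otherwise \(X_\theta\in\partial\Omega\), and
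we use \eqref{eq:lateral}, which extends to time \(T\) by continuity.

\emph{Upper bound.}
Let \(w(s,y)=\overline u(s,y)+(\eta_++\kappa)(T-s)\). By
Assumption~\ref{ass:isaacs} and \eqref{eq:residual},
\[
 \min_\alpha\max_\beta L^{\alpha,\beta}w
 =\mathcal H[\overline u]-\eta_+-\kappa<0 .
\]
By Lemma~\ref{lem:switch}(i) and \eqref{eq:exit}, every
\(\gamma\in\Gamma_t\) has a reply \(a\) for which
\[
 \E\,g^+\bigl(X^{a,\gamma[a]}_T\bigr)\le\E\,\overline u(Z_\theta)
 \le\E\,w(Z_\theta)\le w(t,x).
\]
Thus \(V^{g^+}(t,x)\le\overline u(t,x)+(\eta_++\kappa)(T-t)\).

\emph{Lower bound.}
Let \(w(s,y)=-\underline u(s,y)+(\eta_-+\kappa)(T-s)\). Then
\[
 \min_\beta\max_\alpha L^{\alpha,\beta}w
 =-\mathcal H[\underline u]-\eta_--\kappa<0 .
\]
Apply Lemma~\ref{lem:switch} with the players exchanged, and let
\(\gamma[a]\in\mathcal B_t\) be the reply to the control
\(a\in\mathcal A_t\). Part (ii) says that \(\gamma\in\Gamma_t\). Part (i)
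and \eqref{eq:exit} give, for every \(a\),
\[
 \E\,g^-\bigl(X^{a,\gamma[a]}_T\bigr)\ge\E\,\underline u(Z_\theta)
 \ge-\E\,w(Z_\theta)\ge-w(t,x).
\]
Thus \(V^{g^-}(t,x)\ge\underline u(t,x)-(\eta_-+\kappa)(T-t)\). Letting
\(\kappa\downarrow0\) in both bounds proves \eqref{eq:bounds}.

\emph{Set inclusions.}
By the definition of a supremum, \(v(t,x)>1-\delta\) implies
\(x\in R_\delta(t)\), and \(x\in R_\delta(t)\) implies
\(v(t,x)\ge1-\delta\). If the supremum is attained, then
\(v(t,x)\ge1-\delta\) already implies \(x\in R_\delta(t)\). Together with
\eqref{eq:bounds}, these facts give \eqref{eq:sets} and the last
assertion.
\end{proof}

\subsection{Whole-space and bounded-domain cases}
The two certificates of \cite{GYK} correspond to two choices of
\(\Omega\). Their terminal envelopes are
\[
 g^-_\eps=\chi(\rho/\eps),\qquad g^+_\eps=\chi(1+\rho/\eps),\qquad
 \rho=\dist(\cdot,\mathcal G^c)-\dist(\cdot,\mathcal G),
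\]
where \(\eps>0\) and \(\chi:\R\to[0,1]\) is a smooth nondecreasing
function equal to \(0\) on \((-\infty,0]\) and to \(1\) on
\([1,\infty)\). Since \(\rho\ge0\) on \(\mathcal G\) and \(\rho\le0\)
elsewhere, we have \(0\le g^-_\eps\le\1_{\mathcal G}\le g^+_\eps\le1\).
We may therefore take \(g^\pm=g^\pm_\eps\), and \(V^{g^\pm}\) are then the
envelope values \(v^\pm_\eps\) of \cite{GYK}.

For \(\Omega=\R^d\), condition \eqref{eq:lateral} is vacuous, and
Theorem~\ref{thm:certificate} gives every assertion of
\cite[Theorem~3.1]{GYK}. For bounded \(\Omega\), functions in
\(C(\bar Q)\) are bounded, and the lateral conditions
\(\underline u\le0\) and \(\overline u\ge1\) imply \eqref{eq:lateral}.
This gives \cite[Corollary~3.2]{GYK}.

\section{Conclusion}
The residual certificate follows from a countable cover by balls and
It\^o's formula, with no information about the regularity of the value
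function or the equation it solves. The proof exhibits the disturbance
strategy behind the inner approximation as a piecewise constant switching
rule. It also shows that, under Assumptions~\ref{ass:dynamics}
and~\ref{ass:isaacs}, the certificate remains valid for degenerate
diffusions, bounded Borel envelopes, and arbitrary open domains with the
lateral conditions \eqref{eq:lateral}.

\begin{thebibliography}{99}

\bibitem{GYK}
M.~Gim, H.~J. Yang, and Y.~Kim.
Certified approximation of probabilistic reachable sets via parabolic
Hamilton--Jacobi--Isaacs equations.
arXiv:2611.40565, 2026.

\bibitem{FS}
W.~H. Fleming and P.~E. Souganidis.
On the existence of value functions of two-player, zero-sum stochastic
differential games.
\emph{Indiana Univ. Math. J.}, 38:293--314, 1989.

\bibitem{BL}
R.~Buckdahn and J.~Li.
Stochastic differential games and viscosity solutions of
Hamilton--Jacobi--Bellman--Isaacs equations.
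\emph{SIAM J. Control Optim.}, 47:444--475, 2008.

\bibitem{CIL}
M.~G. Crandall, H.~Ishii, and P.-L. Lions.
User's guide to viscosity solutions of second order partial differential
equations.
\emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\bibitem{Swiech}
A.~\'Swi\k{e}ch.
Another approach to the existence of value functions of stochastic
differential games.
\emph{J. Math. Anal. Appl.}, 204:884--897, 1996.

\bibitem{Krylov}
N.~V. Krylov.
On the dynamic programming principle for uniformly nondegenerate
stochastic differential games in domains.
\emph{Stochastic Process. Appl.}, 123, 2013.
Numbering follows arXiv:1205.0048.

\bibitem{FHH}
W.~H. Fleming and D.~Hern\'andez-Hern\'andez.
On the value of stochastic differential games.
\emph{Commun. Stoch. Anal.}, 5(2), Article~6, 2011.

\bibitem{SirbuAsym}
M.~S\^irbu.
Asymptotic Perron's method and simple Markov strategies in stochastic
games and control.
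\emph{SIAM J. Control Optim.}, 53, 2015. arXiv:1402.7030.

\bibitem{CR}
C.~Ciccarella and F.~Russo.
Verification theorem related to a zero sum stochastic differential game,
based on a chain rule for non-smooth functions.
arXiv:2407.06243, 2024.

\bibitem{BS}
E.~Bayraktar and M.~S\^irbu.
Stochastic Perron's method for Hamilton--Jacobi--Bellman equations.
\emph{SIAM J. Control Optim.}, 51, 2013. arXiv:1212.2170.

\bibitem{Sirbu}
M.~S\^irbu.
Stochastic Perron's method and elementary strategies for zero-sum
differential games.
\emph{SIAM J. Control Optim.}, 52, 2014. arXiv:1305.5083.

\bibitem{AB}
F.~Ancona and A.~Bressan.
Patchy vector fields and asymptotic stabilization.
\emph{ESAIM Control Optim. Calc. Var.}, 4:445--471, 1999.

\bibitem{GPT}
R.~Goebel, C.~Prieur, and A.~R. Teel.
Smooth patchy control Lyapunov functions.
\emph{Automatica}, 45:675--683, 2009.

\bibitem{Muller}
M.~E. Muller.
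Some continuous Monte Carlo methods for the Dirichlet problem.
\emph{Ann. Math. Statist.}, 27:569--589, 1956.

\bibitem{KrylovBook}
N.~V. Krylov.
\emph{Controlled Diffusion Processes}.
Springer, New York, 1980.

\end{thebibliography}

\end{document}
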